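\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\gln}{\mathbb{GL}_n}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\phimax}{\overline{\phi}}
\newcommand{\phimin}{\underline{\phi}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Gain and phase type multipliers\\ from the product rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
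\maketitle

\begin{abstract}
Ringh, Mao, Chen, Qiu, and Khong proved two converse theorems for the feedback loop of matrices $A$ and $B$. If any zero eigenvalue of $AB$ is semi-simple, stability under all nonnegative scalings is equivalent to the existence of a phase type multiplier. Stability under all scalar rotations is equivalent to the existence of a gain type multiplier. We prove both in full by writing the multiplier down. It comes from integrating $R^*dR$ over the uncertainty set, where $R$ is a closed-loop inverse, and it is verified by the product rule. No Jordan form, matrix square root, inertia theorem, or convex duality is used. We also give short proofs for unitary and congruence uncertainty. The congruence theorem fails in a boundary case, and we prove a corrected form. For stable rational systems the two formulas give bounded multipliers. For scalings this assumes semi-simplicity at each frequency and lets the strictness constant depend on frequency, and for rotations it excludes the frequencies $0$ and $\infty$.
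\end{abstract}

\section{Introduction}

A standard way to certify a feedback loop is to exhibit a Hermitian form, the multiplier, that has opposite signs on the graphs of the two components \cite{MR}. For matrices, Iwasaki and Hara showed that every stable loop has such a certificate \cite{IH}. Ringh, Mao, Chen, Qiu, and Khong \cite{RMCQK} showed that the kind of robustness a loop has determines a block structure that the certificate can be given. Their main result says that robustness to an unknown nonnegative gain is equivalent to a multiplier with zero diagonal blocks, provided that any zero eigenvalue of the loop matrix is semi-simple \cite[Thm.~III.1]{RMCQK}. Its companion says that robustness to an unknown scalar phase is equivalent to a multiplier with zero off-diagonal blocks \cite[Thm.~IV.1]{RMCQK}.

In both theorems the work lies in producing the multiplier. For an unknown gain, the proof in \cite{RMCQK} takes the principal square root of a possibly singular matrix, brings it to a rescaled Jordan form, and estimates the numerical ranges of the blocks. Real data require a further theorem on real square roots. For invertible components one can instead invoke the factorization theorem of Ballantine and Johnson \cite{BJ}, or the losslessness of $(D,G)$-scaling, which Meinsma, Shrivastava, and Fu proved by convex duality \cite{MSF}. These two routes produce strict inequalities, which cannot both hold when a component is singular. For an unknown phase, \cite{RMCQK} splits a Jordan form along the unit circle and solves a Stein equation on each part. This is the existence half of the inertia theorem \cite{OS}, \cite[Sec.~13.2]{LT}; see also \cite{CHK}.

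This paper replaces these arguments by one construction. Robust stability says that a closed-loop inverse $R$ exists at every point of a curve, which is a half-line for gains and a circle for phases. We integrate $R^*dR$ along the curve. The product rule then expresses each matrix that has to be positive as a sum or an integral of Hermitian squares. No eigenvalue has to be located, and singular, real, and rectangular data are covered by the same computation. The proofs of Theorems~\ref{thm:scaling} and~\ref{thm:rotation} cite no result and use no lemma. The equivalences themselves belong to \cite{RMCQK}. To our knowledge the formulas \eqref{eq:Z} and \eqref{eq:X} are new. Their closest relative known to us is the integral of $R^*R$ over the unit circle, which Bulgakov and Godunov use to measure spectral dichotomy \cite{BG}. That integral appears here as the right-hand side of \eqref{eq:stein}.

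We also treat the other two matrix theorems of \cite{RMCQK}, on congruence and unitary uncertainty. Their proofs there rest on canonical forms under congruence \cite{FJ} and on Horn's theorem on eigenvalues and singular values \cite{Horn}. We only move one pair of vectors onto another. This idea is borrowed from the Davis--Wielandt shell criterion for unitary similarity \cite{LPS}, which has recently been developed for feedback analysis in \cite{ZYRQ,ZZBC}. It shows that one implication in \cite[Thm.~III.2]{RMCQK} is false as stated. We prove that implication for real matrices, for matrices whose numerical ranges generate closed cones, and for all nonzero matrices if robustness includes an arbitrarily small rotation.

Section~\ref{sec:background} fixes notation. Sections~\ref{sec:phase} and~\ref{sec:gain} treat phase type and gain type multipliers. Each ends with the consequence of its formula for linear time-invariant (LTI) systems; the other LTI statements of \cite{RMCQK} are not considered. Section~\ref{sec:example} evaluates the main formula in an example, and Section~\ref{sec:conclusions} concludes. The appendix contains the proofs that concern numerical ranges.

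\section{Background and notation}\label{sec:background}

\paragraph*{Notation}
We write $j$ for the imaginary unit, $\mT$ for the unit circle, and $\mM_{m,n}$ for the complex $m\times n$ matrices. The sets $\gln$, $\mH_n$, and $\mU_n$ consist of the invertible, Hermitian, and unitary elements of $\mM_n:=\mM_{n,n}$. We put $\He(C):=C+C^*$ and use $\succeq$ for the Loewner order. For $A\in\mM_{m,n}$, the largest and smallest values of $\|Ax\|$ on unit vectors are $\sigma_1(A)$ and $\sigma_n(A)$. We say that zero is \emph{at most semi-simple} for $L\in\mM_m$ if it is a semi-simple eigenvalue or no eigenvalue, that is, if
\begin{equation}\label{eq:split}
\mC^m=\ker L\oplus\range L .
\end{equation}
Finally, $\RH$ denotes the proper, stable, real-rational transfer matrices.

\subsection{Graph separation and structured multipliers}

The negative feedback loop of $A\in\mM_{m,n}$ and $B\in\mM_{n,m}$ is stable if $\det(I+AB)\ne0$. Equivalently, the subspaces $\{(x,-Ax)\}$ and $\{(By,y)\}$ meet only at the origin. A multiplier is a matrix $P\in\mH_{n+m}$ whose form separates these subspaces by sign.

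A \emph{phase type} multiplier is $P=\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ with $H\in\mM_{n,m}$. Its restrictions to the two subspaces are $-\He(HA)$ and $\He(H^*B)$. The separation required in \cite{RMCQK} is that, for some $\varepsilon>0$,
\begin{equation}\label{eq:phase}
\He(HA)\succeq\varepsilon A^*A,\qquad \He(H^*B)\succeq0 .
\end{equation}
For congruence uncertainty the mirror condition is also needed:
\begin{equation}\label{eq:mirror}
\He(HA)\succeq0,\qquad \He(H^*B)\succeq\varepsilon B^*B .
\end{equation}
A \emph{gain type} multiplier is $P=\diag(-N,M)$ with $N\in\mH_n$ and $M\in\mH_m$. It separates the subspaces strictly when
\begin{equation}\label{eq:gain}
A^*MA\prec N,\qquad B^*NB\prec M .
\end{equation}

\subsection{Numerical ranges and phases}

This subsection is needed only for Corollary~\ref{cor:invertible} and for congruence uncertainty. The numerical range $W(C)=\{x^*Cx:\|x\|=1\}$ is compact and convex by the Toeplitz--Hausdorff theorem \cite[Ch.~1]{HJ}. The matrix $C$ is \emph{semi-sectorial} if $W(C)$ lies in a sector $\{re^{j\phi}:r\ge0,\ \alpha\le\phi\le\beta\}$ with $\beta-\alpha\le\pi$. It is \emph{quasi-sectorial} if one can take $\beta-\alpha<\pi$. For $C\neq0$, the endpoints of a shortest such interval are the extreme phases $\phimin(C)$ and $\phimax(C)$ \cite{QWMC}. The interval is determined modulo $2\pi$, or modulo $\pi$ if $W(C)$ is a segment with $0$ in its relative interior. Inequalities between phases are understood to hold for some choice of the intervals.

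The matrix $C$ is \emph{accretive} if $\He(C)\succeq0$, \emph{strictly accretive} if $\He(C)\succ0$, and \emph{quasi-strictly accretive} if it is accretive and quasi-sectorial. The next lemma is essentially \cite[Lem.~3.1]{QWMC}. A proof is included in the appendix.

\begin{lemma}\label{lem:sector}
For $C\in\mM_n$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\He(C)\succeq\varepsilon C^*C$ for some $\varepsilon>0$;
\item $C$ is unitarily similar to $\diag(0,C_1)$ with $C_1$ strictly accretive, where either block may be absent;
\item $W(C)\subset\{re^{j\phi}:r\ge0,\ |\phi|\le\alpha\}$ for some $\alpha<\pi/2$.
\end{enumerate}
\end{lemma}

\section{Phase type multipliers}\label{sec:phase}

\subsection{Stability under scaling}

The following is the main theorem. For $m=n$ it is \cite[Thm.~III.1]{RMCQK} together with its real version \cite[Cor.~III.2]{RMCQK}.

\begin{theorem}\label{thm:scaling}
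Let $A\in\mM_{m,n}$ and $B\in\mM_{n,m}$, and let zero be at most semi-simple for $L:=AB$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\det(I+\tau L)\ne0$ for all $\tau\ge0$;
\item some $H\in\mM_{n,m}$ satisfies \eqref{eq:phase};
\item $L$ has no eigenvalue in $(-\infty,0)$.
\end{enumerate}
If $A$ and $B$ are real, then $H$ can be taken real.
\end{theorem}

\begin{proof}
Statement (iii) is a rewording of (i).

(ii) $\Rightarrow$ (i). Let $y+\tau ABy=0$ and put $x=By$, so that $y=-\tau Ax$. By \eqref{eq:phase},
\[
0\le y^*\He(H^*B)y=-\tau x^*\He(HA)x\le-\tau\varepsilon\|Ax\|^2 .
\]
Hence $y=-\tau Ax=0$.

(i) $\Rightarrow$ (ii). For $\tau\ge0$ put
\[
S=(I+\tau L)^{-1},\quad F=SL,\quad\text{so that}\quad S=I-\tau F .
\]
Let $E$ be the projection onto $\ker L$ along $\range L$, so $EL=LE=0$. On $\ker L$ we have $S=I$. On $\range L$, where $L$ is invertible, $S=\tau^{-1}(\tau^{-1}I+L)^{-1}$. Thus $S=E+O(\tau^{-1})$ as $\tau\to\infty$. It follows that $F=O(\tau^{-1})$ and $S'=-SLS=O(\tau^{-2})$, and we may define
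\begin{equation}\label{eq:Z}
Z=E^*E-\int_0^\infty S^*S'\,d\tau,\qquad H=A^*Z .
\end{equation}
Since $\He(S^*S')=(S^*S)'$,
\begin{equation}\label{eq:first}
\He(Z)=2E^*E-\big[S^*S\big]_0^\infty=I+E^*E .
\end{equation}
Since $EL=0$ and $S'=-(\tau F)'$, we have $L^*Z=\int_0^\infty F^*(\tau F)'\,d\tau$. The product rule gives
\[
\He\big(F^*(\tau F)'\big)=F^*F+(\tau F^*F)',
\]
and $\tau F^*F$ vanishes at $0$ and at $\infty$. Therefore
\begin{equation}\label{eq:second}
\He(L^*Z)=\int_0^\infty F^*F\,d\tau .
\end{equation}
Now $\He(HA)=A^*\He(Z)A\succeq A^*A$ by \eqref{eq:first}, and $\He(H^*B)=\He(L^*Z)\succeq0$ by \eqref{eq:second}. This is \eqref{eq:phase} with $\varepsilon=1$. For real $A$ and $B$, every matrix in \eqref{eq:Z} is real.
\end{proof}

The same $H$ gives the refinement \cite[Cor.~III.1]{RMCQK}.

\begin{corollary}\label{cor:invertible}
In Theorem~\ref{thm:scaling}, let $m=n$ and $A\in\gln$. Then (i)--(iii) are equivalent to each of the following:
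\begin{itemize}
\item[(iv)] for some $H\in\gln$, $HA$ is strictly accretive and $H^*B$ is quasi-strictly accretive;
\item[(v)] for some $H\in\gln$, $HA$ is strictly accretive and $H^*B$ is accretive.
\end{itemize}
If also $B\in\gln$, then $H^*B$ can be made strictly accretive.
\end{corollary}

\begin{proof}
Clearly (iv) $\Rightarrow$ (v) $\Rightarrow$ (ii). Assume (i) and take $H$ from \eqref{eq:Z}. Then $\He(HA)\succeq A^*A\succ0$, so $H$ is invertible. For $C=H^*B=Z^*L$, \eqref{eq:second} gives
\[
\He(C)\succeq L^*\Big(\int_0^1S^*S\,d\tau\Big)L\succeq\varepsilon L^*ZZ^*L=\varepsilon C^*C
\]
for small $\varepsilon>0$. Lemma~\ref{lem:sector} yields (iv). If $B$ is invertible, then $C^*C\succ0$.
\end{proof}

\begin{remark}
Condition \eqref{eq:split} served only to control $S$ at infinity, but it cannot simply be deleted. Take $A=I_2$ and $B=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, for which (i) holds. The first column of $\He(H^*B)$ is $(0,h_{11})^T$. So $\He(H^*B)\succeq0$ forces $h_{11}=0$, which rules out $\He(H)\succ0$.
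\end{remark}

\subsection{Stability under congruence}

For $A,B\in\mM_n$, consider the condition
\begin{equation}\label{eq:cong}
\det(I+T_1^*AT_1\,T_2^*BT_2)\ne0\quad\forall\,T_1,T_2\in\gln .
\end{equation}
It is governed by the sets
\[
\Gamma(C):=\{x^*Cx:Cx\ne0\},\qquad\Gamma_0(C):=\Gamma(C)\cup\{0\}.
\]
The second is the convex cone generated by $W(C)$, and it need not be closed. Below, a star on a subset of $\mC$ denotes complex conjugation. The case $B=I$ of the next lemma goes back to \cite{Johnson}.

\begin{lemma}\label{lem:cones}
Condition \eqref{eq:cong} holds if and only if $\Gamma(A)$ and $-\Gamma(B)^*$ are disjoint. The same is true with all matrices and vectors real.
\end{lemma}

\begin{proof}
With $T=T_1T_2^*$, the determinant equals $\det(I+T^*ATB)$. It vanishes exactly when there are nonzero $x,y$ with
\begin{equation}\label{eq:move}
T(By)=x,\qquad T^*(Ax)=-y .
\end{equation}
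These equations imply $Ax\ne0$, $By\ne0$, and $(Ax)^*x=-y^*By$, so the two sets meet.

Conversely, if the sets meet, then some $x,y$ have these three properties. We construct $T\in\gln$ that sends $By$ to $x$ and satisfies $g\circ T=f$, where $f=-y^*$ and $g=(Ax)^*$. The functionals $f,g$ are nonzero, and $f(By)=g(x)$. If this value is nonzero, complete $By$ by a basis of $\ker f$ and $x$ by a basis of $\ker g$. If it is zero, extend $By$ and $x$ to bases of $\ker f$ and $\ker g$, and append vectors at which $f$ and $g$ equal $1$. In each case the map from the first basis of $\mC^n$ to the second satisfies \eqref{eq:move}. The real case is identical.
\end{proof}

\begin{theorem}\label{thm:congruence}
For nonzero $A,B\in\mM_n$, the following are equivalent:
\begin{enumerate}[(i)]
\item \eqref{eq:cong} holds for the pair $(e^{j\theta}A,B)$ for all real $\theta$ in some neighborhood of $0$;
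\item $H=zI$ satisfies \eqref{eq:phase} or \eqref{eq:mirror} for some $z\in\mT$;
\item $A$ and $B$ are semi-sectorial, at least one is quasi-sectorial, $\phimax(A)+\phimax(B)<\pi$, and $\phimin(A)+\phimin(B)>-\pi$.
\end{enumerate}
If $\Gamma_0(A)$ and $\Gamma_0(B)$ are closed, these statements are equivalent to \eqref{eq:cong} itself. If $A$ and $B$ are real, they are equivalent to \eqref{eq:cong} with real $T_1,T_2$, and one can take $z=\pm1$. If the quasi-sectorial matrix in (iii) is invertible, its inequality in (ii) can be made strict.
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

In \cite[Thm.~III.2]{RMCQK}, (ii) and (iii) are asserted to be equivalent to \eqref{eq:cong} for all nonzero $A,B$. The following example shows that some qualification is necessary.

\begin{example}
Let $A=jI_2$ and $B=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$. Then $\Gamma(A)=j(0,\infty)$. For unit $y$ we have $y^*By=1+2\bar y_1y_2$, so $W(B)$ is the disc $|w-1|\le1$. This disc meets the imaginary axis only at $0$, and Lemma~\ref{lem:cones} gives \eqref{eq:cong}. However, $\bar zB$ is accretive only for $z=1$. Since $\He(A)=0$ and $\He(B)$ is singular, while $A$ and $B$ are invertible, (ii) fails. Here $\phimax(A)+\phimax(B)=\pi$, but no nonzero point of $W(B)$ has argument $\phimax(B)$.
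\end{example}

\subsection{Phase type multipliers for LTI systems}

Because \eqref{eq:Z} is a formula, its dependence on frequency is easy to control. The next result is \cite[Thm.~III.3]{RMCQK}. The constant $\varepsilon$ is not quantified there, and Example~\ref{ex:epsilon} shows that it must be allowed to vary with frequency.

\begin{theorem}\label{thm:LTIscaling}
Let $G\in\RH^{m\times n}$ and $K\in\RH^{n\times m}$, and let zero be at most semi-simple for $L(\omega):=G(j\omega)K(j\omega)$ at every $\omega\in[0,\infty]$. Then $(I+\tau GK)^{-1}\in\RH$ for all $\tau>0$ if and only if there is a bounded measurable $H$ such that, for every $\omega\in[0,\infty]$, $H(j\omega)$ satisfies \eqref{eq:phase} for $(G(j\omega),K(j\omega))$ with some $\varepsilon(\omega)>0$. If $L$ has constant rank on $[0,\infty]$, one can take $H$ continuous and $\varepsilon=1$.
\end{theorem}

\begin{proof}
Suppose that $H$ exists. By Theorem~\ref{thm:scaling} and conjugate symmetry, $\det(I+\tau GK)$ has no zero on the extended imaginary axis for any $\tau\ge0$. Its winding number is therefore independent of $\tau$, and it is zero at $\tau=0$. The argument principle gives stability.

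Conversely, define $Z(\omega)$ by \eqref{eq:Z}. It is nonzero by \eqref{eq:first}. It is measurable, being the pointwise limit of the continuous functions $S(k)^*S(k)-\int_0^kS^*S'\,d\tau$ of $\omega$. Take $H=G^*Z/\|Z\|$ and $\varepsilon=1/\|Z\|$.

If the rank is constant, then $\ker L$ and $\range L$ vary continuously, and so does $E$. The matrix $L+E$ is invertible, and $S-E=(I-E)(I+\tau(L+E))^{-1}$. Hence the estimates preceding \eqref{eq:Z} are uniform on the compact set $[0,\infty]$. So $Z$ is continuous, and we take $H=G^*Z$.
\end{proof}

\begin{example}\label{ex:epsilon}
The loop of $G=1$ and $K=(s+1)^{-2}$ is stable for all $\tau>0$. Here \eqref{eq:phase} reads $2\re H\ge\varepsilon$ and $(1-\omega^2)\re H\ge2\omega\im H$. For $\omega>1$ this forces $|\im H|\ge\varepsilon(\omega^2-1)/(4\omega)$. Thus no bounded $H$ works with a constant $\varepsilon$.
\end{example}

\section{Gain type multipliers}\label{sec:gain}

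\subsection{Stability under scalar rotation}

On a circle there are no boundary terms, and the construction is shorter still. The following is \cite[Thm.~IV.1]{RMCQK}.

\begin{theorem}\label{thm:rotation}
For $A\in\mM_{m,n}$ and $B\in\mM_{n,m}$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\det(I+e^{j\theta}AB)\ne0$ for all real $\theta$;
\item some $N\in\mH_n$ and $M\in\mH_m$ satisfy \eqref{eq:gain};
\item $AB$ has no eigenvalue in $\mT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again (iii) is a rewording of (i).

(ii) $\Rightarrow$ (iii). If $ABy=\lambda y$ with $y\ne0$ and $|\lambda|=1$, then $By\neq0$, and \eqref{eq:gain} gives the contradiction
\[
y^*My>(By)^*N(By)>(ABy)^*M(ABy)=y^*My .
\]

(iii) $\Rightarrow$ (ii). Let $C=\left[\begin{smallmatrix}0&B\\A&0\end{smallmatrix}\right]$. Since $C^2=\diag(BA,AB)$ has the same nonzero eigenvalues as $AB$, the inverse $R=(e^{j\theta}I+C)^{-1}$ exists for all real $\theta$. Define
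\begin{equation}\label{eq:X}
X=j\int_0^{2\pi}R^*R'\,d\theta .
\end{equation}
This matrix is Hermitian, because $X-X^*=j\int_0^{2\pi}(R^*R)'\,d\theta=0$. From $RC=I-e^{j\theta}R$ and $\int_0^{2\pi}(e^{j\theta}R)'\,d\theta=0$ we get
\begin{align*}
C^*XC&=j\int_0^{2\pi}(e^{j\theta}R)^*(e^{j\theta}R)'\,d\theta\\
&=j\int_0^{2\pi}R^*(R'+jR)\,d\theta .
\end{align*}
In other words,
\begin{equation}\label{eq:stein}
X-C^*XC=\int_0^{2\pi}R^*R\,d\theta\succ0 .
\end{equation}
Let $N$ and $M$ be the diagonal blocks of $X$. The diagonal blocks of \eqref{eq:stein} are $N-A^*MA$ and $M-B^*NB$, which proves \eqref{eq:gain}.
\end{proof}

\subsection{Stability under unitary perturbation}

The next theorem is \cite[Thm.~IV.2]{RMCQK}.

\begin{theorem}
For $A\in\mM_{m,n}$ and $B\in\mM_{n,m}$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\det(I+UAVB)\ne0$ for all $U\in\mU_m$ and $V\in\mU_n$;
\item \eqref{eq:gain} holds with $N=\xi\gamma^2I$ and $M=\xi I$ for some real $\gamma$ and some $\xi\in\{-1,1\}$;
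\item $\sigma_1(A)\sigma_1(B)<1$ or $\sigma_n(A)\sigma_m(B)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (iii). If (iii) fails, the intermediate value theorem gives unit vectors $x,y$ with $\|Ax\|\,\|By\|=1$. Choose a unitary $V$ with $VBy=\|By\|x$. Then $AVBy$ is a unit vector, so some unitary $U$ maps it to $-y$. Thus (i) fails.

(iii) $\Rightarrow$ (ii). In the first case take $\xi=1$ and $\gamma$ slightly larger than $\sigma_1(A)$. In the second take $\xi=-1$ and $\gamma$ slightly smaller than $\sigma_n(A)$.

(ii) $\Rightarrow$ (i). The same $N$ and $M$ satisfy \eqref{eq:gain} for the pair $(UA,VB)$, so Theorem~\ref{thm:rotation} applies.
\end{proof}

\subsection{Gain type multipliers for LTI systems}

\begin{theorem}
Let $G\in\RH^{m\times n}$ and $K\in\RH^{n\times m}$, and suppose that $(I+uGK)^{-1}\in\RH$ for every scalar all-pass $u\in\RH$. Then there are bounded continuous Hermitian functions $N,M$ of $\omega\in(0,\infty)$ that satisfy \eqref{eq:gain} for $(G(j\omega),K(j\omega))$. An endpoint $0$ or $\infty$ can be included if and only if $GK$ has no eigenvalue in $\mT$ there.
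\end{theorem}

\begin{proof}
At a fixed $s=j\omega$ with $0<\omega<\infty$, the all-pass functions $\pm1$ and $\pm(a-s)/(a+s)$, $a>0$, take every value in $\mT$. Hence Theorem~\ref{thm:rotation}(i) holds there. The matrix \eqref{eq:X} is continuous in $\omega$ wherever it is defined, and it is nonzero by \eqref{eq:stein}. Take the diagonal blocks of $X/\|X\|$. The claim about endpoints follows in the same way from Theorem~\ref{thm:rotation}.
\end{proof}

\begin{remark}
The endpoints are included unconditionally in \cite[Thm.~IV.4]{RMCQK}, but a real all-pass function takes only the values $\pm1$ there. For $G=\frac1{s+1}\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $K=I$, we have $\det(I+uGK)=1+u^2/(s+1)^2$. This equals $2$ at $s=0$, and $|u/(s+1)|<1$ elsewhere in the closed right half-plane. So the loop is robustly stable, although $G(0)K(0)$ has the eigenvalues $\pm j$. The proof of (ii) $\Rightarrow$ (iii) in Theorem~\ref{thm:rotation} excludes a multiplier at $\omega=0$, even if only one inequality in \eqref{eq:gain} is required to be strict.
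\end{remark}

\section{A worked example}\label{sec:example}

Let $A=I_2$ and $B=\left[\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right]$ with $a$ real. For $|a|>2$ the matrix $B$ is neither accretive nor diagonalizable. With $t=1/(1+\tau)$ we have $E=0$ and
\[
S=\begin{bmatrix}t&-at(1-t)\\0&t\end{bmatrix}.
\]
Formula \eqref{eq:Z} becomes the integral of a polynomial:
\[
H=\int_0^1S^*\frac{dS}{dt}\,dt=\begin{bmatrix}1/2&a/6\\-a/6&1/2\end{bmatrix}.
\]
Direct multiplication gives
\[
\He(HA)=I,\qquad \He(H^*B)=\begin{bmatrix}1&a/2\\a/2&1+a^2/3\end{bmatrix}.
\]
The last matrix has determinant $1+a^2/12$, so it is positive definite for every $a$.

\section{Conclusions}\label{sec:conclusions}

For a scalar gain, under the semi-simplicity assumption, and for a scalar phase, the structured multipliers of \cite{RMCQK} can be computed directly from the inverses whose existence defines robust stability. The identities \eqref{eq:first}, \eqref{eq:second}, and \eqref{eq:stein} are the whole verification. For unitary and congruence uncertainty, a single pair of vectors decides robustness, and this also locates the boundary case in which the strict phase condition is not necessary.

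\appendix

\subsection{Proof of Lemma~\ref{lem:sector}}

We use the fact that $Q\succeq0$ and $x^*Qx=0$ imply $Qx=0$.

(a) $\Rightarrow$ (b). If $Cx=0$, then $\He(C)x=0$ and so $C^*x=0$. Hence $C$ is unitarily similar to $\diag(0,C_1)$ with $C_1$ invertible, and $\He(C_1)\succeq\varepsilon C_1^*C_1\succ0$.

(b) $\Rightarrow$ (c). The set $W(C_1)$ is a compact subset of the open right half-plane.

(c) $\Rightarrow$ (a). Both $C$ and $e^{j\eta}C$ are accretive for a small $\eta>0$. If $\He(C)x=0$, then $x^*Cx=0$ by (c), so also $\He(e^{j\eta}C)x=0$. These two equations give $Cx=0$. Thus $\He(C)\succeq0$ and $\ker\He(C)\subset\ker C$, which implies (a). \qed

\subsection{Proof of Theorem~\ref{thm:congruence}}

Exchanging $A$ and $B$ preserves \eqref{eq:cong}, (i), and (iii). It exchanges \eqref{eq:phase} for $z$ with \eqref{eq:mirror} for $\bar z$. We use this symmetry freely, and write $\mathcal K$ for the convex cone $-\Gamma_0(B)^*$. Note that $\bar zB$ is accretive exactly when $\re(zw)\le0$ for all $w\in\mathcal K$.

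(ii) $\Rightarrow$ (i). Assume \eqref{eq:phase}. By Lemma~\ref{lem:sector}(b), the matrix $ze^{j\theta}A$ satisfies Lemma~\ref{lem:sector}(a) for all small $\theta$. So $\re(zw)$ is positive on $\Gamma(e^{j\theta}A)$ and nonpositive on $\mathcal K$. Lemma~\ref{lem:cones} gives (i).

(i) $\Rightarrow$ (ii), and the closed case. Assume \eqref{eq:cong}. By Lemma~\ref{lem:cones}, the sets $\Gamma(A)$ and $\Gamma(B)$ do not both contain $0$. Say $0\notin\Gamma(A)$. Then $Av=0$ implies $A^*v=0$. Otherwise we could choose $x$ with $v^*Ax\ne0$, and then a scalar $c$ with
\[
(x+cv)^*A(x+cv)=x^*Ax+\bar c\,v^*Ax=0,
\]
although $A(x+cv)=Ax\ne0$. Hence $A$ is unitarily similar to $\diag(0,A_1)$ with $A_1$ invertible. The nonempty compact convex set $W(A_1)$ lies in $\Gamma(A)$, so it misses $\mathcal K$.

It also misses the closure of $\mathcal K$. This is immediate if $\Gamma_0(B)$ is closed. If instead (i) holds for $|\theta|<\theta_0$, then Lemma~\ref{lem:cones} shows that the neighborhood $\{re^{j\theta}w:r>0,\ |\theta|<\theta_0\}$ of each $w\in W(A_1)$ misses $\mathcal K$. Strict separation in the plane now gives $z\in\mT$ such that $\re(zw)$ is positive on $W(A_1)$ and nonpositive on $\mathcal K$. Thus $zA_1$ is strictly accretive and $\bar zB$ is accretive. Lemma~\ref{lem:sector} gives \eqref{eq:phase}.

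The real case. Assume \eqref{eq:cong} for real $T_1,T_2$. The same reduction, with real vectors, gives an orthogonal similarity of $A$ to $\diag(0,A_1)$ in which $x^TA_1x\neq0$ for all real $x\ne0$. This form is therefore definite, with some sign $z=\pm1$. The real version of Lemma~\ref{lem:cones} gives $zy^TBy\ge0$ for all real $y$, and \eqref{eq:phase} follows. The converse is contained in (ii) $\Rightarrow$ (i).

(ii) $\Leftrightarrow$ (iii). Write $z=e^{-j\psi}$. By Lemma~\ref{lem:sector}(c), \eqref{eq:phase} holds exactly when $A$ and $B$ are semi-sectorial and, for some choice of their phase intervals,
\begin{gather*}
\phimax(A)-\tfrac\pi2<\psi<\phimin(A)+\tfrac\pi2,\\
-\tfrac\pi2-\phimin(B)\le\psi\le\tfrac\pi2-\phimax(B).
\end{gather*}
The second interval is nonempty, and the first is nonempty exactly when $A$ is quasi-sectorial. In that case they meet exactly when the two phase inequalities in (iii) hold. By symmetry, \eqref{eq:mirror} corresponds to $B$ being quasi-sectorial. Finally, if the quasi-sectorial matrix is $A$ and it is invertible, then $\He(zA)\succeq\varepsilon A^*A\succ0$, and likewise for $B$. \qed

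\end{document}
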